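\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\RMS}{RMS}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Lu}{\mathcal{L}_{\mathrm{unif}}}
\newcommand{\eps}{\varepsilon}

\title{Training is not \textit{all} you need:\\ pure attention takes doubly exponential time to learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention networks without skip connections drive their tokens together doubly exponentially fast in the depth $L$. This is widely taken to explain why they cannot be trained, although it describes one forward pass and training is free to change the weights. We prove that the collapse survives training. Take any finite dataset of strings with arbitrary token labels, and a network with standard Gaussian initialization and width polynomial in $L$. Gradient descent finds the best predictor that treats all tokens of a string alike, and then stays there for $\exp(\Omega(3^L))$ steps. The exponent is exact: at large width, gradient flow fits the labels in time $\exp(\Theta(3^L))$. With skip connections, polynomially many steps suffice. Under further conditions, the lower bound extends to stochastic gradient descent, to blocks with MLPs and normalization, and to Adam.
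\end{abstract}

\section{Introduction}

Transformers \cite{VSP17} place a skip connection around every attention layer, and deep ones are very hard to train without it \cite{HMZ23,HM26}. The usual explanation is \emph{rank collapse}. Dong, Cordonnier and Loukas \cite{DCL21} showed that a layer of a pure self-attention network (SAN) cubes the distance between tokens. When that distance and the weights are small enough, $L$ layers shrink it to $\exp(-\Omega(3^L))$.

The explanation has a gap. A network that is collapsed at initialization need not remain so. Its gradient is not small, because the common token still has to be fitted to the labels, and this moves the weights of every layer. Moreover, the first layers are not collapsed. Noci et al.\ \cite{NAB22} pointed out that a few gradient steps on these layers might restore the rank of the later ones. Dong et al.\ themselves expected retraining to slow the collapse in networks with MLPs. For other architectures such optimism is justified: deep linear and ReLU networks of polynomial width train in polynomial time without any skip connection \cite{DH19,ALS19}.

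So, can training undo rank collapse? We show that for gradient descent it takes \emph{doubly exponential time}. Training has two phases. In the first, the network learns the mean label of each string, at a rate independent of depth. In the second, the loss sits on a plateau for a time $\exp(\Omega(3^L))$, and all tokens of a string receive the same prediction up to an error $\exp(-\Omega(3^L))$. This holds for every dataset and every softmax temperature, with all weights trained. The width need only be polynomial in $L$, although the trajectory has to be controlled for a doubly exponential time.

The main difficulty is to prove collapse for all the weights that training might reach. At the standard scale, the cubic estimate contracts only once tokens agree to relative precision $d^{-1/2}$, where $d$ is the width. The first phase can disturb them by more than that. A disturbance that is concentrated on a few heads saturates their softmax and passes through the layer undiminished. We show that it cannot do so twice in a row, because the random matrices between two layers spread it over many heads.

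The paper makes three contributions. (1) We prove that a randomly initialized SAN collapses at every temperature, and still collapses after arbitrary changes of small constant spectral norm to all its weight matrices. (2) We prove a lower bound $\exp(\Omega(3^L))$ on the training time, and a matching upper bound at large width. (3) We examine possible remedies. Skip connections reduce the time to a polynomial. MLPs, normalization, minibatch noise and adaptive steps do not, in the regimes that we specify.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Tokens are rows, and the tokens of $N$ strings of length $n\ge2$ are stacked into one matrix with $Nn$ rows. The projection $\Pi$ replaces each row by the mean row of its string. The \emph{residual} is $\res X=X-\Pi X$, and $\delta(X)=|\res X|/\sqrt d$. Positive constants $c,C$ may change from line to line. They may depend on the dataset, the loss and the fixed hyperparameters, but \emph{never on the depth $L$ or the width $d$}.

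\section{Pure attention trains doubly exponentially slowly}

We describe the model in \S\ref{sec:model} and show in \S\ref{sec:robust} that its collapse is robust. The main result is in \S\ref{sec:main}, and \S\ref{sec:sharp} shows that it is sharp. Complete proofs are in the Appendix.

\subsection{The network and its training}\label{sec:model}

The dataset consists of $N$ distinct strings of length $n$ over a finite alphabet $\mathcal A$, with a label for every token. Symbol $a$ at position $i$ is encoded by the unit vector $(e_a+e_i)/\sqrt2\in\R^m$, where $m=|\mathcal A|+n$. These vectors are the rows of $E\in\R^{Nn\times m}$.

There are $H$ heads of fixed dimension $k$, and the width is $d=Hk\ge m$. A head maps its queries, keys and values $U=[Q,K,V]\in\R^{Nn\times3k}$ to
\[
\phi(U)=PV,\qquad P=\softmax\big(\beta\,QK^\T/\sqrt k\big).
\]
Tokens attend only within their own string, so $P$ is block diagonal and row-stochastic. The inverse temperature $\beta>0$ is arbitrary, and $\beta=1$ is the usual choice. Starting from $Z^0=\sqrt d\,E$ and $X^0=Z^0W_O^0$, the SAN computes, for $l=1,\dots,L$,
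\begin{equation}\label{eq:san}
U^l=[U^l_1,\dots,U^l_H]=X^{l-1}W^l,\qquad
Z^l=[\phi(U^l_1),\dots,\phi(U^l_H)],\qquad
X^l=Z^lW_O^l .
\end{equation}
The output is $f=X^Lw\in\R^{Nn}$. Here $W_O^0\in\R^{m\times d}$ is the embedding, $W^l\in\R^{d\times3d}$ holds the query, key and value weights, and $W_O^l\in\R^{d\times d}$ is the output projection. The value columns of $W^l$ form $W_V^l\in\R^{d\times d}$. All entries of these matrices and of $w$ are trained. At the initialization $\theta_0$ they are independent $\mathcal N(0,1/d)$ variables.

The training loss is $\cL(\theta)=\Phi(f(\theta))$. Let $\cU$ be the range of $\Pi$ in $\R^{Nn}$, the space of \emph{token-uniform} outputs. We assume that $\Phi\ge0$ is $C^2$ with positive definite Hessian, and that
\[
\Lu=\min_{f\in\cU}\Phi(f)
\]
is attained. This covers the squared loss $\frac12|f-y|^2$ with any labels, where $\Lu=\frac12|\res y|^2$. It also covers the logistic loss when both classes occur in each string.

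Fix $\sigma\in(0,1)$ and $\bar\eta>0$. A run $\theta_{i+1}=\theta_i-\eta_i\nabla\cL(\theta_i)$ of gradient descent is \emph{stable} if
\begin{equation}\label{eq:stable}
0<\eta_i\le\bar\eta/d\qquad\text{and}\qquad \cL(\theta_{i+1})\le\cL(\theta_i)-\sigma\eta_i|\nabla\cL(\theta_i)|^2 .
\end{equation}
Backtracking line search always produces a stable run. The unit $1/d$ is natural because the curvature in $w$ alone has order $d$. The \emph{time} of step $i$ is $t=d\sum_{j<i}\eta_j$, so reaching time $t$ takes at least $t/\bar\eta$ steps. We also count the gradient flow $\dot\theta=-\nabla\cL/d$ as a stable run.

\subsection{Collapse around the initialization}\label{sec:robust}

Call $\hat\theta$ a \emph{$\rho$-perturbation} if each of its weight matrices, and its readout, is within $\rho$ of its initial value in operator norm. It may depend on the initialization and on the input. Its activations carry hats.

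\begin{theo}[Robust collapse]\label{thm:robust}
There are $\rho_0,c,C>0$, depending only on $n,k,\beta$, with the following property. For any single input string, with probability at least $1-CLe^{-cd}$, every $\rho_0$-perturbation satisfies
\[
\delta(\hat X^l)\le C\min\big\{9^{-l},\ \exp(-c\,3^l d^{-1/4})\big\}\qquad\text{for all }l\le L .
\]
\end{theo}

The initial matrices have norm at most $3$. Thus an optimizer of any kind must change some matrix by a fixed fraction of its norm before it can undo the collapse.

\begin{proof}[Proof sketch]
A random layer shrinks the diameter of the tokens by a constant factor, so $\delta$ is small after a constant number of layers. From then on, only a small fraction of the heads can receive a large residual. The other heads contract by the cubic estimate. The exceptional heads need not contract. However, every small submatrix of $W_O^lW^{l+1}$ has small norm, so little of their output reaches the exceptional heads of the next layer. Two consecutive layers therefore contract.
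\end{proof}

\subsection{Gradient descent stalls at token uniformity}\label{sec:main}

We can now state the main theorem.

\begin{theo}[Doubly exponential plateau]\label{thm:main}
Fix any dataset, any loss as above and any $\beta>0$. There are $c,C>0$ such that, if $\max\{C,L^4\}\le d\le\exp(4^L)$, then the following holds with probability at least $0.99$ over the initialization. Along every stable run, at all times $t\le\exp(c\,3^L)$,
\[
|\res f|\le \exp(-c\,3^L)
\qquad\text{and}\qquad
-\exp(-c\,3^L)\ \le\ \cL-\Lu\ \le\ Ce^{-ct}+\exp(-c\,3^L).
\]
\end{theo}

For the squared and logistic losses, every constant step size $\eta\le d^{-C}$ is stable throughout this period (Lemma~\ref{lem:smooth}).

\begin{proof}[Proof sketch]
Consider the ball of radius $R/\sqrt d$ around $\theta_0$, for a large constant $R$. A sharper version of the spreading argument shows that $|\res f|\le\eps=\exp(-c3^L)$ on the whole ball.

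Although the tokens of each string merge, different strings stay apart. Attention replaces tokens by convex combinations. So if every choice of one point from the convex hull of each string is linearly independent, this remains true at the next layer, with essentially the same margin. We show that the first layer creates such a margin for every dataset.

The margin gives $|\nabla\cL|^2\ge cd\,(\cL-\Lu)$ until the loss is within $O(\eps)$ of $\Lu$. The run therefore reaches the plateau along a path of length $O(1/\sqrt d)$. Afterwards only $O(\eps)$ of loss can still be lost inside the ball, which pays for a path of length $O(\sqrt{\eps t/d})$. Hence the run cannot leave the ball before time $1/\eps$.
\end{proof}

\subsection{The exponent is exact}\label{sec:sharp}

The plateau is not caused by a lack of capacity.

\begin{theo}[Matching upper bound]\label{thm:sharp}
Consider the squared loss. There are $C,C'$ such that, if $d\ge\max\{C,L^4\}$, then with probability at least $0.99$ the initial features satisfy
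$\lambda_{\min}(X^LX^{L\T}/d)\ge\exp(-C3^L)$, and gradient flow on $w$ alone satisfies
\[
\cL(t)\le\cL(0)\exp\big(-t\,e^{-C3^L}\big).
\]
If $d\ge\exp(C'3^L)$, the same bound holds for gradient flow on all the weights.
\end{theo}

Suppose that the labels of some string are not all equal, and that $\exp(C'3^L)\le d\le\exp(4^L)$. By the last two theorems, the time at which gradient flow reaches the loss $\Lu/2$ is $\exp(\Theta(3^L))$, with probability at least $0.98$.

\medskip
\textbf{Remark 1. The obstruction concerns token-level tasks.} If the labels are constant within each string, then $\Lu=0$ for the squared loss. Theorem~\ref{thm:main} then says that the loss falls to $\exp(-c3^L)$ at a rate independent of depth. The same collapsed network thus fits labels of strings quickly and labels of tokens doubly exponentially slowly.

\section{Mechanisms that might shorten the plateau}

We now change the architecture or the optimizer, one component at a time.

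\subsection{Skip connections remove it}

Replace the last equation of \eqref{eq:san} by $X^l=X^{l-1}+Z^lW_O^l$. To keep the activations bounded in depth, it is common to start the output projections at zero \cite{ZDM19}.

\begin{theo}\label{thm:skip}
Consider the squared loss and a SAN with skip connections, with $W_O^1,\dots,W_O^L$ initially zero. If $d\ge\max\{C,L^4\}$, then with probability at least $0.99$ we have $\cL(t)\le e^{-ct}\cL(0)$ for all $t$. This holds both for gradient flow and for gradient descent with a constant step $\eta\le d^{-C}$. The statement for gradient flow also holds with the Gaussian initialization of \S\ref{sec:model}, once $d$ is large enough in terms of $L$.
\end{theo}

At width $d=\Theta(L^4)$, the network with skip connections reaches loss $\eps$ in $L^{O(1)}\log(1/\eps)$ steps. Without them, it needs $\exp(\Omega(3^L))$ steps to get appreciably below $\Lu$.

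\subsection{MLPs and normalization leave it in place}

Consider a full transformer block with its skip connections removed:
\begin{equation}\label{eq:block}
X^l=\RMS\big(\psi(Z^lW_O^lW_1^l)\,W_2^l\big),\qquad \RMS(x)=\frac{x}{\sqrt{\eps_0+|x|^2/d}}\qquad(l\ge1).
\end{equation}
Here $\eps_0>0$ is fixed. The matrices $W_1^l,W_2^l\in\R^{d\times d}$ are initialized and trained like the others. The activation $\psi$ is $C^2$, with $\psi(0)=0$ and with $\psi',\psi''$ bounded. We also assume $\E\psi'(sg)>0$ for $0\le s\le2$ and $g\sim\mathcal N(0,1)$. GELU, SiLU and tanh all qualify.

\begin{theo}\label{thm:mlp}
There is $\beta_0>0$, depending only on $n,k,\psi,\eps_0$, such that for $\beta\le\beta_0$ the following holds for the network \eqref{eq:block}. If $\max\{C,\exp(L^2)\}\le d\le\exp(4^L)$, then with probability at least $0.99$, every stable run has $|\res f|\le\exp(-c3^L)$ and $\cL\ge\Lu-\exp(-c3^L)$ up to time $\exp(c3^L)$.
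\end{theo}

The condition on $\beta$ offsets the Lipschitz constant of the block. The forward bound of \cite{DCL21} with MLPs has a similar condition. Ours does not tighten with the width or the number of heads.

\subsection{Noise and adaptivity do not help}

One might hope that minibatch noise shakes the network off the plateau. But the noise dies out once the means have been fitted.

\begin{theo}\label{thm:sgd}
Consider the SAN \eqref{eq:san} with the squared loss, and let $\max\{C,L^4\}\le d\le\exp(2^L)$. Run stochastic gradient descent with a constant step $\eta\le d^{-C}$, using unbiased gradients from independent uniform batches of strings. With probability at least $0.98$, we have $|\res f|\le\exp(-c3^L)$ up to time $\exp(c3^L)$.
\end{theo}

So far the width has had to be large compared with the dataset. This is unnecessary for \emph{pointer tasks}, in which the network selects one position of each string, such as its smallest symbol or the start of an answer. The loss on string $s$ is then $-\log\softmax(f_s)_{y_s}$, with the softmax taken over positions. Say that an optimizer has \emph{gain} $\Lambda$ if
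\[
|\theta_{i+1}-\theta_i|\le\Lambda\max_{j\le i}|g_j|,
\]
where $g_j$ is the mean gradient of an arbitrary batch at $\theta_j$. SGD has gain $\eta$, momentum $\mu$ raises this to $\eta/(1-\mu)$, and Adam has gain $\eta/\eps_{\mathrm{Adam}}$.

\begin{theo}\label{thm:adam}
There are $c,C>0$, depending only on $n,k,\beta$, with the following property. Consider the SAN \eqref{eq:san} on a pointer task with $N$ strings, and let $C\log(2NL)\le d\le3^L$. Put $\eps=\exp(-c3^Ld^{-1/4})$. With probability at least $0.99$, every optimizer of gain $\Lambda$ has $|\res f_s|\le\eps$ on every string $s$ during its first $1/(\Lambda\eps)$ steps.
\end{theo}

Here the dataset may be exponentially larger than the width, and no stability is assumed.

\section{Related works}

Rank collapse in attention and its cubic mechanism are due to Dong et al.\ \cite{DCL21}. Later work has studied the effects of masks and normalization \cite{WAW24}, of the spectrum of random attention matrices \cite{NNT24}, of the initial temperature \cite{GG25}, and of small weights in the presence of skip connections \cite{AS25}. These results concern fixed or freshly initialized weights. The recursion for the Gram matrix that we use appears in Hron et al.\ \cite{HBSN20}.

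The closest works connect collapse to gradients. Noci et al.\ \cite{NAB22} show that query and key gradients vanish under collapse. Konda \cite{Kon26} finds Jacobian singular values that vanish to order $2\cdot3^{l-1}-1$ as the queries and keys of a single-head SAN tend to zero. Wang et al.\ \cite{WHLZ26} identify the loss floor of a collapsed Post-Norm transformer, which is the analogue of $\Lu$, and show that gradients in collapsed layers vanish there. Hofmann and M\"ader \cite{HM26} observe experimentally that training does not repair a collapse caused by weakened skip connections. None of these works proves that a training run remains collapsed, or bounds how long it does. He et al.\ \cite{HMZ23} train transformers without skip connections by modifying attention and its initialization, which takes them outside our setting. Barboni et al.\ \cite{BHFP26} prove local convergence for residual transformers. They relate kernel positivity to the independence of log-sum-exp functions, an idea close to our Lemma~\ref{lem:pd}.

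For other architectures, Shamir \cite{Sha19} proved that scalar deep linear networks need time exponential in depth. Xiao et al.\ \cite{XPS20} found exponentially ill-conditioned tangent kernels in the ordered phase of infinitely wide networks. We know of no earlier doubly exponential bound on training time.

Several of our tools are borrowed. Bounding the length of a descent path by a gradient inequality goes back to \L ojasiewicz; see \cite{AMA05,OS19}. The bound on products of Gaussian matrices follows Du and Hu \cite{DH19}. The bound on small submatrices is a form of restricted orthogonality \cite{CT05}. The eigenvalue bound uses the small-ball method \cite{KM15}. Once that eigenvalue is controlled, our upper bounds follow the usual argument for overparametrized networks.

\section{Conclusion}

Rank collapse has a computational cost. Gradient descent on pure attention needs time $\exp(\Omega(3^L))$ to tell the tokens of a string apart, and skip connections reduce this to a polynomial.

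Several questions remain. Our matching upper bound for training all the weights needs doubly exponential width, so at polynomial width the plateau could last even longer. Theorem~\ref{thm:mlp} needs a small $\beta$ and width $\exp(L^2)$. We do not treat causal masks, or Adam outside pointer tasks. Finally, Theorem~\ref{thm:main} uses a width large enough to fit the mean label of every string. When the means cannot be fitted, might their gradient reopen the network one layer at a time?

\begin{thebibliography}{WHLZ26}\small
\bibitem[ALS19]{ALS19} Z.~Allen-Zhu, Y.~Li, Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem[AMA05]{AMA05} P.-A.~Absil, R.~Mahony, B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J.\ Optim., 2005.
\bibitem[AS25]{AS25} J.~Alman, Z.~Song. Only large weights (and not skip connections) can prevent the perils of rank collapse. arXiv:2505.16284.
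\bibitem[BHFP26]{BHFP26} R.~Barboni, M.~V.~de Hoop, T.~Furuya, G.~Peyr\'e. Training infinitely deep and wide transformers. arXiv:2605.17660.
\bibitem[CT05]{CT05} E.~Cand\`es, T.~Tao. Decoding by linear programming. IEEE Trans.\ Inf.\ Theory, 2005.
\bibitem[DCL21]{DCL21} Y.~Dong, J.-B.~Cordonnier, A.~Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021. arXiv:2103.03404.
\bibitem[DH19]{DH19} S.~Du, W.~Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
\bibitem[GG25]{GG25} A.~Giorlandino, S.~Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
\bibitem[HBSN20]{HBSN20} J.~Hron, Y.~Bahri, J.~Sohl-Dickstein, R.~Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.
\bibitem[HM26]{HM26} M.~Hofmann, P.~M\"ader. Force without transmission: a depth-induced rank collapse that no loss on the representation reopens. arXiv:2610.09958.
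\bibitem[HMZ23]{HMZ23} B.~He, J.~Martens, G.~Zhang, et al. Deep transformers without shortcuts. ICLR, 2023.
\bibitem[KM15]{KM15} V.~Koltchinskii, S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.
\bibitem[Kon26]{Kon26} P.~V.~Konda. Identifiability and observability of deep normalized attention. arXiv:2610.09620.
\bibitem[NAB22]{NAB22} L.~Noci, S.~Anagnostidis, L.~Biggio, et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. NeurIPS, 2022.
\bibitem[NNT24]{NNT24} T.~Nait Saada, A.~Naderi, J.~Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799.
\bibitem[OS19]{OS19} S.~Oymak, M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
\bibitem[Sha19]{Sha19} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
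\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[VSP17]{VSP17} A.~Vaswani, N.~Shazeer, N.~Parmar, et al. Attention is all you need. NeurIPS, 2017.
\bibitem[WAW24]{WAW24} X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, A.~Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS, 2024.
\bibitem[WHLZ26]{WHLZ26} X.~Wang, Q.~Han, X.~Luo, Y.~Zhang. Why Post-Norm transformers collapse: attention amplification and gradient repair failure. arXiv:2608.09417.
\bibitem[XPS20]{XPS20} L.~Xiao, J.~Pennington, S.~Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem[ZDM19]{ZDM19} H.~Zhang, Y.~Dauphin, T.~Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.
\end{thebibliography}

\appendix
\section{Deferred proofs}

We begin with one head (\S\ref{app:head}) and one random layer (\S\ref{app:layer}). We then treat the deep network near its initialization (\S\ref{app:robust}--\ref{app:ball}) and its training (\S\ref{app:main}--\ref{app:sharp}). The extensions come last.

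We use the following standard facts \cite{Ver18}.
\begin{itemize}
\item Each initial weight matrix has norm at most $3$, and $\frac12\le|w|\le3$, except with probability $Ce^{-cd}$.
\item (Bernstein.) An average of $H$ independent variables of bounded subexponential norm is within $\xi\le1$ of its mean, except with probability $2e^{-c\xi^2H}$.
\item The unit sphere of $\R^p$ has a $\frac12$-net of size $5^p$ and a $\frac14$-net of size $9^p$.
\item (Vapnik--Chervonenkis.) Over a class of sets of bounded VC dimension, the empirical frequencies of $H$ independent samples are all within $1/16$ of the true probabilities, except with probability $Ce^{-cH}$.
\end{itemize}
Put $B^l=W_O^lW^{l+1}$, so that $U^{l+1}=Z^lB^l$. When the initial norms are at most $3$, a $\rho$-perturbation with $\rho\le1$ satisfies
\begin{equation}\label{eq:B}
\|\hat B^l\|\le16,\qquad\|\hat B^l-B^l\|\le7\rho,\qquad
|\hat U^{l+1}-U^{l+1}|\le16|\hat Z^l-Z^l|+7\rho|Z^l| .
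\end{equation}

\subsection{A single head}\label{app:head}

Write $\phi^\circ=\res\circ\,\phi$. The cubic bound in (i) is the mechanism of \cite{DCL21}.

\begin{lemma}\label{lem:head}
Let $U=[Q,K,V]$ and $a=|\res U|$.
\begin{enumerate}
\item[(i)] $|\phi(U)|\le C|U|$, $|\phi(U)-\Pi V|\le Ca$ and $|\phi^\circ(U)|\le C\min\{a,\beta a^3\}$, with $C$ independent of $\beta$.
\item[(ii)] $|\phi(U')-\phi(U)|\le C(1+|U|^2)|U'-U|$ for every $U'$.
\item[(iii)] $\|D\phi^\circ(U)\|\le C(1+|U|^2)a^2$.
\item[(iv)] $\|D^2\phi(U)\|\le C(1+|U|)^3$. If $a=0$, then $D\phi(U)$ maps $[Q',K',V']$ to $\Pi V'$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one string. The softmax has bounded first and second derivatives. The first two bounds in (i) follow from $\|P\|\le\sqrt n$ and $\phi(U)-\Pi V=P\res V$. They give $|\phi^\circ(U)|\le Ca$.

Let $A_u=\beta k^{-1/2}(\Pi Q+u\res Q)(\res K)^\T$. By shift invariance $P=\softmax(A_1)$, while $\softmax(A_0)$ has identical rows. Hence
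\[
\phi^\circ(U)=\frac{\beta}{\sqrt k}\,\res\Big(\int_0^1D\softmax(A_u)\big[\res Q\,(\res K)^\T\big]\,du\ \res V\Big).
\]
This is trilinear in the three residuals. Its coefficients are at most $C\beta$, and their derivatives in $U$ are at most $C|U|$. This proves the cubic bound and, since $a\le|U|$, also (iii).

For (ii), put $s=|U'-U|$. Then $|P'-P|\le C\min\{1,|U|s+s^2\}\le C(1+|U|)s$, and $\phi(U')-\phi(U)=P'(V'-V)+(P'-P)V$.

The bound in (iv) is the product rule. If $a=0$, then $P=\Pi$. Any variation of $P$ has zero row sums and so annihilates $V$.
\end{proof}

\subsection{A single random layer}\label{app:layer}

Let $G^l=X^lX^{l\T}/d$. Given $X^{l-1}$, the columns of $U^l$ are independent $\mathcal N(0,G^{l-1})$ vectors. For a head whose columns are independent $\mathcal N(0,G)$, define
\[
\Psi(G)=\tfrac1k\E\,\phi(U)\phi(U)^\T=\E\,PGP^\T .
\]
The map $\Psi$ is continuous by dominated convergence. Define the squared diameter and the margin
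\[
\mathcal D(G)=\max_{i,j\text{ in the same string}}(G_{ii}+G_{jj}-2G_{ij}),\qquad
\kappa(G)=\min_z z^\T Gz .
\]
The minimum is over $z=(u_1p_1,\dots,u_Np_N)$, where $u\in\R^N$ is a unit vector and each $p_s\in\R^n$ is a probability vector. Note that $\kappa(G)\ge\lambda_{\min}(G)/n$. Changing each entry of $G$ by at most $\xi$ changes $\kappa$ by at most $N\xi$. Also $\delta(X^l)^2\le Nn\,\mathcal D(G^l)$.

\begin{lemma}\label{lem:layer}
Suppose that the diagonal entries of $G$ are at most $2$. Then
\[
\max_i\Psi(G)_{ii}\le\max_iG_{ii},\qquad \mathcal D(\Psi(G))\le(1-c)\mathcal D(G),\qquad\kappa(\Psi(G))\ge\kappa(G).
\]
Given the earlier layers with $G^{l-1}=G$, and for $\xi\le1$, both $Z^lZ^{l\T}/d$ and $G^l$ are entrywise within $\xi$ of $\Psi(G)$, except with probability $Ce^{-c\xi^2d}$. The same bound holds for $G^0$ and $EE^\T$.
\end{lemma}

\begin{proof}
Write $G$ as the Gram matrix of vectors $x_i$. Then $PGP^\T$ is the Gram matrix of the convex combinations $\sum_jP_{ij}x_j$, which gives the first claim. Within a string, the distance between two of these is at most $\mathcal D(G)^{1/2}$ times the total variation distance between the two rows of $P$. With probability at least $\frac12$ all logits are bounded by $C$, and then this total variation is at most $1-c$. This gives the second claim. The third holds because $P^\T z$ has the same form as $z$.

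Each entry of $Z^lZ^{l\T}/d$ is an average over $H$ independent heads, and the summands are subexponential by Lemma~\ref{lem:head}(i). Given $Z^l$, the columns of $X^l$ are independent $\mathcal N(0,Z^lZ^{l\T}/d)$ vectors. Apply Bernstein's inequality to both steps.
\end{proof}

The matrix $EE^\T$ is usually singular, because strings share tokens. One layer removes this degeneracy.

\begin{lemma}\label{lem:pd}
For any $N$ distinct strings, $\Psi(EE^\T)$ is positive definite.
\end{lemma}

\begin{proof}
Suppose $u^\T\Psi(EE^\T)u=0$. Realize the queries and keys as $E\Gamma$ and $E\Gamma'$ with standard Gaussian $\Gamma,\Gamma'\in\R^{m\times k}$. Then $u^\T PE=0$ almost surely, and so for all $\Gamma,\Gamma'$ by continuity. Choose them so that $\beta\Gamma\Gamma'^\T/\sqrt k=\alpha b^\T$, with arbitrary $\alpha,b\in\R^m$.

Let $E_s$ be the block of string $s$, with rows $x_{s,i}$, and put $\pi_s(b)=\softmax(E_sb)_1$. For each token vector $x$, let $g_x=\sum_{(s,i):\,x_{s,i}=x}u_{s,i}\pi_s$. The coordinate of $u^\T PE$ belonging to position $1$ gives
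\[
\sum_xg_x\big((\alpha\cdot x)\,b\big)=0 .
\]
Fix $b$ and expand in powers of $\alpha$. For $r\ge2$, the monomial $\alpha_a\alpha_i^{r-1}$ arises only from $x=(e_a+e_i)/\sqrt2$. So all Taylor coefficients of order $r\ge2$ of the analytic function $t\mapsto g_x(tb)$ vanish. This function is therefore affine. It is also bounded, so $g_x$ is constant.

Put $y_a=e^{b_a/\sqrt2}$ for symbols and $z_i=e^{b_i/\sqrt2}$ for positions. Then
\[
\pi_s=\frac{z_1}{z_1+R_s},\qquad R_s=\sum_{i\ge2}z_i\,y_{s_i}/y_{s_1}.
\]
If $s$ has two different symbols, the function $R_s$ determines $s_1$, and hence $s$. Two different constant strings have no token in common. So the strings containing a given $x$ have distinct functions $R_s$. Fix all variables except $z_1$ so that these take distinct values. The corresponding $\pi_s$ then have distinct poles in $z_1$, so no nontrivial combination of them is constant. A string contains $x$ at most once, and therefore $u=0$.
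\end{proof}

\subsection{Robust collapse: proof of Theorem~\ref{thm:robust}}\label{app:robust}

Here $N=1$, and constants depend only on $n,k,\beta$. We work on the event that all initial norms are at most $3$.

\emph{Small submatrices.} For every $\mu>0$ there is $\gamma>0$ such that, except with probability $CLe^{-cd}$,
\begin{equation}\label{eq:rip}
\|(B^l)_{S,S'}\|\le\mu\quad\text{for all }l\ge1\text{ and all sets }S,S'\text{ of at most }\gamma H\text{ heads}.
\end{equation}
Indeed, given $W_O^l$ and unit vectors $x,y$, the variable $x^\T B^ly$ is Gaussian with variance at most $9/d$. It exceeds $\mu/2$ in modulus with probability at most $2e^{-\mu^2d/72}$. The sets $S,S'$ and their $\frac14$-nets give at most $(e/\gamma)^{2\gamma H}9^{4\gamma d}$ pairs $x,y$. For small $\gamma$, a union bound proves \eqref{eq:rip}.

\emph{Two layers contract.} Fix $\tau\in(0,1)$ and a $\rho$-perturbation. Define
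\[
A_l=|\res\hat U^l|,\qquad S_l=\{h:|\res\hat U^l_h|>\tau\},\qquad b_l=|\res\hat U^l_{S_l}| .
\]
By Lemma~\ref{lem:head}(i), $\res\hat Z^l$ has norm at most $Cb_l$ on the heads in $S_l$, and at most $C\tau^2A_l$ on the others. By \eqref{eq:B} and \eqref{eq:rip}, there is $C_1\ge1$, independent of $\tau,\mu,\rho$, such that
\[
A_{l+1}\le C_1(\tau^2A_l+b_l)\le2C_1A_l,\qquad
b_{l+1}\le C_1\big(\tau^2A_l+(\mu+\rho)b_l\big).
\]
The second inequality requires $|S_l|,|S_{l+1}|\le\gamma H$. In that case
\[
A_{l+2}\le C_1^2(3\tau^2+\mu+\rho)A_l .
\]
Fix $\tau$, $\mu$ and an upper bound on $\rho$ that make this factor at most $1/81$. Since $|S_l|\le A_l^2/\tau^2$, there is a constant $\delta_*>0$ such that $A_l\le\delta_*\sqrt d$ ensures $|S_l|,|S_{l+1}|\le\gamma H$.

Suppose that $A_{l_0}\le\delta_*\sqrt d$ at some constant layer $l_0$. The earlier layers have $A_l\le C\sqrt d$, so induction gives $A_l\le C9^{-l}\sqrt d$ for all $l$. Lemma~\ref{lem:head}(i) also gives $A_{l+1}\le C_2A_l^3$ with $C_2\ge1$. We have $\sqrt{C_2}A_{l_1}\le1/e$ at a layer with $3^{l_1}\le Cd^{1/4}$, and thus $A_l\le\exp(-3^{l-l_1})$ for $l\ge l_1$. As $|\res\hat X^l|\le CA_l$, the theorem follows.

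\emph{Finding $l_0$.} Apply Lemma~\ref{lem:layer} with a small constant $\xi$. It gives $\mathcal D(G^l)\le(1-c)\mathcal D(G^{l-1})+4\xi$, and diagonal entries at most $1+(l+1)\xi$. Choose $l_0$ large and then $\xi$ small. Then $|\res U^{l_0}|\le\delta_*\sqrt d/2$, except with probability $Ce^{-cd}$. (If $L<l_0$, the theorem is immediate.)

It remains to compare $\hat U^{l_0}$ with $U^{l_0}$. For constants $T_l\ge1$, we have $\E[|U_h^l|^2;\,|U_h^l|>T_l]\le C/T_l^2$. By Bernstein's inequality, except with probability $Ce^{-cd}$,
\[
\sum_{h:\,|U^l_h|>T_l}|U_h^l|^2\le Cd/T_l^2\qquad(l<l_0).
\]
Use Lemma~\ref{lem:head}(i) on these heads and (ii) on the others. By \eqref{eq:B}, the numbers $u_l=|\hat U^l-U^l|/\sqrt d$ satisfy
\[
u_1\le C\rho,\qquad u_{l+1}\le C(T_l^2u_l+1/T_l+\rho).
\]
Choose $T_{l_0-1},\dots,T_1$ large in this order, and then $\rho_0$ small. This makes $u_{l_0}\le\delta_*/2$. \qed

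\subsection{The network at initialization}\label{app:init}

\begin{lemma}\label{lem:init}
Let $d\ge\max\{C,L^4\}$. With probability at least $0.995$, the following hold for all layers and heads.
\begin{enumerate}
\item[(a)] All weight matrices and $w$ have norm at most $3$. Every product $W_V^lW_O^l\cdots W_V^{l'}W_O^{l'}$ over consecutive layers has norm at most $C\sqrt L$.
\item[(b)] Every entry of $B^l$ has modulus at most $C\sqrt{(\log d)/d}$.
\item[(c)] The diagonal entries of $G^l$ are at most $2$. Also $\lambda_{\min}(G^1)\ge c$ and $\kappa(G^L)\ge c$.
\item[(d)] $\delta(X^l)\le\delta_l:=C_0\exp(-c_03^l)$.
\item[(e)] $|U^l_h|\le C\sqrt{\log d}$ and $|\res U_h^l|\le C\sqrt{\log d}\ \delta_{l-1}$.
\item[(f)] $|f|\le C$ and $|\res f|\le C\delta_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that (a)--(e) fail with probability tending to zero as $d\to\infty$, uniformly in $L\le d^{1/4}$.

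For the products in (a) we follow \cite{DH19}. Let $W$ be such a product and $x$ a unit vector. Then $|x^\T W|^2$ is a product of at most $2L$ independent copies of $\chi_d^2/d$. Each has $p$-th moment $\prod_{i<p}(1+2i/d)\le e^{p^2/d}$. Taking $p=\lfloor d/4L\rfloor$ gives $\Pr(|x^\T W|>e^2)\le e^{-7p/2}$. By a $\frac12$-net, any given set of at most $p$ rows of $W$ has norm at most $2e^2$, except with probability $e^{-p}$. At most $9L$ such sets cover the rows, so $\|W\|\le6e^2\sqrt L$.

For (c), apply Lemma~\ref{lem:layer} at every layer with $\xi=d^{-1/3}$. The accumulated error is $O(L\xi)=o(1)$. Lemma~\ref{lem:pd} and the continuity of $\Psi$ give $\lambda_{\min}(G^1)\ge c$. The margin $\kappa$ then loses at most $N\xi$ per layer.

The same application makes $\delta(X^l)$ smaller than any given constant after a constant number of layers. Given $X^{l-1}$, the variables $|\res U_h^l|^6/\delta(X^{l-1})^6$ are independent, with bounded mean and variance. By Chebyshev's inequality and Lemma~\ref{lem:head}(i),
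\begin{equation}\label{eq:cubic}
\delta(X^l)\le C\beta\,\delta(X^{l-1})^3,
\end{equation}
except with probability $C/d$ per layer. Iterating gives (d).

Items (b) and (e) are Gaussian tail bounds, conditional on the preceding matrices. Finally, given $X^L$, we have $\E|f|^2\le2Nn$ and $\E|\res f|^2=\delta(X^L)^2$. Markov's inequality gives (f) with probability at least $0.999$.
\end{proof}

On this event, \eqref{eq:B}, Lemma~\ref{lem:head}(ii) and item (e) show by induction that every $\rho$-perturbation with $\rho\le1$ satisfies
\begin{equation}\label{eq:lip}
|\hat U^l-U^l|+|\hat Z^l-Z^l|+|\hat X^l-X^l|\le(C\log d)^l\rho\sqrt d\qquad(1\le l\le L).
\end{equation}

\subsection{The network in the region that training reaches}\label{app:ball}

Theorem~\ref{thm:robust} loses a power of $d$ in the exponent. On a smaller neighbourhood this loss can be removed.

\begin{prop}\label{prop:ball}
For every $R\ge1$ there are $c,C$ such that the following holds if $\max\{C,L^4\}\le d\le\exp(4^L)$. Put $\eps=\exp(-c3^L)$. On the event of Lemma~\ref{lem:init}, every $(R/\sqrt d)$-perturbation satisfies
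\begin{enumerate}
\item[(i)] $|\res\hat f|\le\eps$ and $\delta(\hat X^L)\le\eps$;
\item[(ii)] $|\hat X^{L\T}v|\ge c_1\sqrt d\,|v|$ for all $v\in\cU$, where $c_1>0$ does not depend on $R$.
\end{enumerate}
\end{prop}

\begin{proof}
By increasing $C$ we may assume that both $d$ and $L$ are large. Let $l_*$ be the first index $l\ge2$ with $\delta_{l-2}\le1/d$, so that $3^{l_*}\le C\log d$. Put
\[
j=\min\{L,l_*\},\qquad\zeta=\delta_{j-2}+d^{-1/2},\qquad\rho=R/\sqrt d .
\]
We write $M$ for a factor of size at most $(\log d)^{Cj}$, which may grow from line to line. Since $j\le C\log\log d$, we have $M=d^{o(1)}$. Since $\log d\le4^L$, we also have $M\le\exp(CL^2)$. By \eqref{eq:lip}, the activations of all layers up to $j+1$ move by at most $M$.

\emph{Step 1: the disturbance after layer $j-1$ is small or concentrated.} Let $\Delta_h=\hat U_h^{j-1}-U_h^{j-1}$. On the segment between these two points, $|U|\le M$ and $|\res U|\le M\zeta+|\Delta_h|$. Lemma~\ref{lem:head}(iii) gives
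\[
|\phi^\circ(\hat U_h^{j-1})-\phi^\circ(U_h^{j-1})|\le M(\zeta^2+|\Delta_h|^2)|\Delta_h| .
\]
Split the heads according to whether $|\Delta_h|\le\zeta$, and recall that $\sum_h|\Delta_h|^2\le M$. We obtain
\begin{equation}\label{eq:split}
\res\hat Z^{j-1}-\res Z^{j-1}=Y_1+Y_2,\qquad|Y_1|\le M\zeta,\qquad\sum_{a,b}|(Y_2)_{ab}|\le M .
\end{equation}

\emph{Step 2: no head of layer $j$ receives a large residual.} We have
\[
\res\hat U^j=\res U^j+Y_1B^{j-1}+Y_2B^{j-1}+(\res\hat Z^{j-1})(\hat B^{j-1}-B^{j-1}).
\]
The entries of the first two terms are at most $M\zeta$. Those of the third are at most $M/\sqrt d$, by Lemma~\ref{lem:init}(b). The last term has norm at most $7\rho(C\sqrt d\,\delta_{j-2}+M)\le M\zeta$. Hence
\begin{equation}\label{eq:flat}
|\res\hat U_h^j|\le M\zeta\quad\text{and}\quad|\res U_h^j|\le M\zeta\qquad\text{for every }h .
\end{equation}
In particular $|\res\hat Z^j|\le M\sqrt d\,\zeta^3$. Put $r_l=|\res\hat X^l|$.

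\emph{Step 3: proof of (i).} Suppose first that $j=l_*$. Then $\zeta\le2d^{-1/2}$, so $r_j\le M/d$. Lemma~\ref{lem:head}(i) gives $r_{l+1}\le Cr_l^3$. Therefore
\[
r_L\le\exp\big(-\tfrac12\,3^{L-j}\log d\big)\le\exp(-c3^L),
\]
and $|\res\hat f|\le4r_L$.

Otherwise $j=L<l_*$. Then $1/d<\delta_{L-2}$, so $\zeta\le C\exp(-c3^L)$. By \eqref{eq:flat} and Lemma~\ref{lem:head}(iii), $|\res\hat Z^L-\res Z^L|\le M\zeta^2$. Hence
\[
|\res\hat X^L-\res X^L|\le M\zeta^2+\rho|\res\hat Z^L|\le M\zeta .
\]
It follows that
\[
|\res\hat f|\le|\res f|+|\res X^L|\,|\hat w-w|+4|\res\hat X^L-\res X^L|\le(C+R)\delta_L+M\zeta .
\]
Since $M\le\exp(CL^2)$, this proves (i).

\emph{Step 4: proof of (ii).} The bound $\kappa(G^L)\ge c$, applied to uniform probability vectors, gives $|X^{L\T}v|\ge2c_1\sqrt d\,|v|$ on $\cU$. It suffices to show that $|\hat X^L-X^L|=o(\sqrt d)$. This is known if $j=L$. For $l>j$, Lemma~\ref{lem:head}(i) gives
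\[
\hat X^l=\Pi\hat X^{l-1}W_V^lW_O^l+O\big(\rho|\hat X^{l-1}|+r_{l-1}\big),\qquad r_{l-1}\le1 .
\]
The same holds without hats, since $\theta_0$ is itself a perturbation. As long as $|\hat X^{l-1}-X^{l-1}|\le\sqrt d$, both error terms are at most $CR$. Subtract the two recursions and unroll them using Lemma~\ref{lem:init}(a). By induction on $l$,
\[
|\hat X^l-X^l|\le C\sqrt L\,(M+CRL)\le d^{3/8+o(1)} .\qedhere
\]
\end{proof}

\subsection{The plateau: proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\cB_R$ be the Euclidean ball of radius $R/\sqrt d$ around $\theta_0$. Its points are $(R/\sqrt d)$-perturbations. Take $\eps\le1$ from Proposition~\ref{prop:ball}. The constants below do not depend on $R$, which we fix at the end.

\emph{A gradient inequality.} By Lemma~\ref{lem:init}(f), $\cL(\theta_0)$ is at most a constant $\cL_{\max}$. The closed convex set
\[
\mathcal K=\{f:\Phi(f)\le\cL_{\max},\ |\res f|\le1\}
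\]
is bounded. Otherwise it would have a nonzero recession direction $v\in\cU$. The convex function $\Phi$ would then be nonincreasing along $v$ from every point, contradicting the uniqueness of its minimizer on $\cU$.

Choose a ball containing $\mathcal K$, $\Pi\mathcal K$ and that minimizer. On it, $\Phi$ is strongly convex, and $\Phi$ and $\nabla\Phi$ are Lipschitz. Let $\hat\theta\in\cB_R$ satisfy $\cL(\hat\theta)\le\cL_{\max}$. Then
\[
|\cL(\hat\theta)-\Phi(\Pi\hat f)|\le C\eps,\qquad|\Pi\nabla\Phi(\Pi\hat f)|^2\ge c\,\big(\Phi(\Pi\hat f)-\Lu\big).
\]
Moreover $\nabla_w\cL=\hat X^{L\T}\Pi\nabla\Phi(\hat f)+(\res\hat X^L)^\T\nabla\Phi(\hat f)$. So Proposition~\ref{prop:ball} gives
\[
|\nabla\cL(\hat\theta)|\ge\sqrt d\,\big(c_1|\Pi\nabla\Phi(\Pi\hat f)|-C\eps\big).
\]
For a large constant $C_3$, the function $F=\cL-\Lu+C_3\eps$ therefore satisfies, at all such points,
\begin{equation}\label{eq:PL}
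F\ge0,\qquad\text{and}\qquad|\nabla\cL|^2\ge c\,dF\quad\text{whenever }F\ge2C_3\eps .
\end{equation}

\emph{The run stays in the ball.} Suppose that $\theta_0,\dots,\theta_T\in\cB_R$ and that step $T$ has time at most $1/\eps$. Write $F_i=F(\theta_i)$ and $s_i=|\theta_{i+1}-\theta_i|$. The $F_i$ are nonincreasing.

For $i<T$ with $F_i\ge2C_3\eps$, \eqref{eq:stable} and \eqref{eq:PL} give
\begin{equation}\label{eq:length}
s_i\le\frac{F_i-F_{i+1}}{\sigma|\nabla\cL(\theta_i)|}\le\frac{C}{\sqrt d}\big(\sqrt{F_i}-\sqrt{F_{i+1}}\big).
\end{equation}
These steps have total length at most $C/\sqrt d$.

Over the remaining steps $i<T$, the loss falls by at most $2C_3\eps$. By the Cauchy--Schwarz inequality their total length is at most
\[
\Big(\sum\eta_i\Big)^{1/2}\Big(\sum\eta_i|\nabla\cL(\theta_i)|^2\Big)^{1/2}\le\Big(\frac1{d\eps}\cdot\frac{2C_3\eps}\sigma\Big)^{1/2}\le\frac C{\sqrt d}.
\]

Finally, \eqref{eq:stable} and $\cL\ge0$ give $s_T^2\le\eta_T\cL_{\max}/\sigma\le C/d$. Thus $|\theta_{T+1}-\theta_0|\le C_4/\sqrt d$, with $C_4$ independent of $R$. Take $R=C_4+1$. By induction the run stays in $\cB_R$ up to time $1/\eps$.

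The bound on $\res f$ now follows from Proposition~\ref{prop:ball}, and the lower bound on the loss from $F\ge0$. While $F_i\ge2C_3\eps$ we have $F_{i+1}\le(1-c\sigma d\eta_i)F_i$, which gives the upper bound. Decreasing $c$ absorbs the constants in front of $\eps$. For gradient flow, replace the sums by integrals up to the exit time from $\cB_R$. \qed

\subsection{The upper bound: proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{One layer at most cubes the smallest eigenvalue.} Condition on the layers before $l$. Suppose that $G=G^{l-1}$ has diagonal entries at most $2$ and smallest eigenvalue $\lambda>0$. Consider one head of layer $l$, and let $z\in\R^{Nn}$ be the first column of its output. We claim that
\begin{equation}\label{eq:smallball}
\Pr\big(|u^\T z|\ge c\lambda^{3/2}\big)\ge1/8\qquad\text{for every unit vector }u .
\end{equation}
Choose a token $i$ with $|u_i|\ge(Nn)^{-1/2}$, and call two tokens of its string $1$ and $2$. Write $Q=\tilde Q+\sqrt\lambda\,\Gamma$, where $\Gamma$ is standard Gaussian and independent of $\tilde Q$. Resample row $i$ of $\Gamma$. The new attention matrix $P'$ has the same law as $P$ and differs from it only in row $i$. We have
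\[
\log\frac{P_{i1}}{P_{i2}}-\log\frac{P'_{i1}}{P'_{i2}}=\beta\sqrt{\lambda/k}\ (\Gamma_i-\Gamma_i')\cdot(K_1-K_2).
\]
The coordinates of $K_1-K_2$ are independent Gaussians of variance at least $2\lambda$. So the right side has modulus at least $c\lambda$ with probability at least $\frac34$. Also with probability at least $\frac34$, the four entries on the left are all at least $c$. On both events, $|(P-P')^\T u|\ge c\lambda$. Hence $\Pr(|P^\T u|\ge c\lambda/2)\ge\frac14$. Given $P$, the variable $u^\T z$ is centred Gaussian with variance at least $\lambda|P^\T u|^2$. This proves \eqref{eq:smallball}.

The sets in \eqref{eq:smallball} are unions of two half-spaces of $\R^{Nn}$, so they have bounded VC dimension. Except with probability $Ce^{-cd}$, for every unit $u$ at least $H/16$ heads satisfy $|u^\T z|\ge c\lambda^{3/2}$. Thus $\lambda_{\min}(Z^lZ^{l\T}/d)\ge c\lambda^3$. With the same probability bound, $W_O^l$ shrinks no vector in the $Nn$-dimensional row space of $Z^l$ by more than a factor $2$. So $\lambda_{\min}(G^l)\ge c\lambda^3$. Starting from Lemma~\ref{lem:init}(c), we obtain
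\[
\lambda_L:=\lambda_{\min}(G^L)\ge\exp(-C3^L).
\]

\emph{Convergence.} Training $w$ alone is linear regression, and $\dot\cL\le-2\lambda_L\cL$. For the full flow, let $R=3\sqrt{\cL_{\max}/\lambda_L}$. If $d\ge\exp(C'3^L)$ with $C'$ large, then $(C\log d)^L\le d^{1/4}$, and \eqref{eq:lip} gives $|\hat X^L-X^L|\le\frac12\sqrt{d\lambda_L}$ on $\cB_R$. There $|\nabla\cL|^2\ge|\nabla_w\cL|^2\ge d\lambda_L\cL/2$. Until it leaves $\cB_R$, the flow satisfies $\dot\cL\le-\lambda_L\cL/2$ and has length
\[
\int\frac{-\dot\cL}{|\nabla\cL|}\,dt\le\sqrt{\frac{8\cL_{\max}}{d\lambda_L}}<\frac R{\sqrt d}.
\]
So it never leaves. \qed

\subsection{SAN with skip connections: proof of Theorem~\ref{thm:skip}}\label{app:skip}

We use the following form of the chain rule.

\begin{lemma}\label{lem:chain}
Let $A\ge2$. Suppose that, at given weights, every layer has first and second derivatives at most $A$ in its input and its weights, as do the embedding and the readout. Suppose also that every product of consecutive input Jacobians has norm at most $A$. Then the first and second derivatives of $f$ in $\theta$ are at most $(LA)^C$.
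\end{lemma}

\begin{proof}
Move $\theta$ along a line at unit speed. The first derivatives of the activations satisfy a linear recursion driven by the input Jacobians, with forcing at most $A$. So they are at most $(L+2)A^2$. The second derivatives satisfy the same recursion with forcing at most $CA(1+(L+2)A^2)^2$.
\end{proof}

With zero output projections, $X^l=X^0$ for all $l$. By Lemmas~\ref{lem:layer} and~\ref{lem:pd} and the bounds used in Lemma~\ref{lem:init}, the following hold with probability at least $0.99$: all norms are at most $3$, $|w|\ge\frac12$, $\cL(\theta_0)\le C$, $|U_h^l|\le C\sqrt{\log d}$, and $\lambda_{\min}(Z^LZ^{L\T})\ge cd$.

On $\cB_R$ we have $\sum_{l\ge1}\|\hat W_O^l\|\le R\sqrt{L/d}\le Rd^{-3/8}$. Since $|\hat X^l-\hat X^{l-1}|\le C\|\hat W_O^l\|\,|\hat X^{l-1}|$, it follows that
\[
|\hat X^l-X^0|+|\hat U^l-U^l|\le CRd^{1/8}.
\]
Lemma~\ref{lem:head}(ii) then gives $|\hat Z^L-Z^L|=o(\sqrt d)$. The gradient in $W_O^L$ is $\hat Z^{L\T}(\hat f-y)\hat w^\T$. Hence $|\nabla\cL|^2\ge cd\,\cL$ on $\cB_R$, with $c$ independent of $R$.

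The input Jacobian of layer $l$ has norm at most $1+CR^2d^{1/4}\|\hat W_O^l\|$, so all products of these Jacobians have norm at most $2$. By Lemma~\ref{lem:chain}, the gradient and Hessian of $\cL$ are at most $d^C$ on $\cB_R$. For a larger exponent $C$, a step of size $\eta\le d^{-C}$ from $\cB_{R/2}$ therefore stays in $\cB_R$ and satisfies \eqref{eq:stable}. Now \eqref{eq:length}, with $\cL$ in place of $F$, bounds the total length by $C/\sqrt d$. For a large constant $R$ the run never leaves $\cB_{R/2}$, and $\cL(\theta_{i+1})\le(1-cd\eta)\cL(\theta_i)$. The same argument applies to the flow.

With Gaussian output projections, fix $L$ and let $d\to\infty$. The cross terms between $X^{l-1}$ and $Z^lW_O^l$ vanish in the limit. So $G^l$ converges in probability to the solution of $G^l=G^{l-1}+\Psi(G^{l-1})$ with $G^0=EE^\T$. This solution satisfies $G^L\succeq\Psi(EE^\T)$. Hence $\lambda_L\ge c$ with probability tending to one. The bounds \eqref{eq:lip} and $\cL(\theta_0)\le C$ hold with constants depending on $L$. For large $d$, the convergence argument of \S\ref{app:sharp} gives $\dot\cL\le-c\cL$. \qed

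\subsection{SAN with MLPs and normalization: proof of Theorem~\ref{thm:mlp}}\label{app:mlp}

The map $\RMS$ is $C$-Lipschitz, its second derivative is at most $C/\sqrt d$, and its values have norm at most $\sqrt d$. So the token-wise map from $Z^l$ to $X^l$ is $C$-Lipschitz for every $1$-perturbation. A $C$-Lipschitz token-wise map increases residuals by at most a factor $C$, because $|\res X|^2=\frac1{2n}\sum_{i,i'}|x_i-x_{i'}|^2$ within each string.

\emph{Initialization.} The proof of \eqref{eq:cubic} therefore applies to each string, with $C$ depending only on $n,k,\psi,\eps_0$. Each string has $\delta(X^0)^2\le2n$. Taking $\beta_0=1/(2e^2nC)$ gives item (d) of Lemma~\ref{lem:init}. Items (e) and (f) and the bound \eqref{eq:lip} follow as before.

Next we bound the margin. Let $g\sim\mathcal N(0,\Sigma)$ with $\Sigma_{ii}\le4$, and let $A$ be the diagonal matrix with entries $\E\psi'(g_i)\ge c$. By Gaussian integration by parts, $\psi(g)-Ag$ is uncorrelated with $g$. Hence $\E\psi(g)\psi(g)^\T\succeq A\Sigma A$. Normalization also multiplies each token by a factor at least $c$. For a positive diagonal matrix $A$, the definition of $\kappa$ gives $\kappa(AGA)\ge(\min_iA_{ii})^2\kappa(G)$. Applying Bernstein's inequality at each Gaussian matrix, we get
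\[
\kappa(G^l)\ge c\,\kappa(\Psi(G^{l-1}))-Cd^{-1/3}.
\]
By Lemmas~\ref{lem:layer} and~\ref{lem:pd} and $d\ge\exp(L^2)$, it follows that $\kappa(G^L)\ge c^L$.

\emph{The neighbourhood.} We prove Proposition~\ref{prop:ball} with $R=C^L$, for any fixed $C$, and with $c_1=c^L$. Keep $j$ and $\zeta$, but now let $M$ denote factors of size at most $(\log d)^{CL}$. Since $L\le\sqrt{\log d}$, we still have $M=d^{o(1)}$ and $M\le\exp(CL^2)$. By \eqref{eq:lip}, all activations move by at most $M$. This proves part (ii). Step 1 concerns only the heads and is unchanged. To carry \eqref{eq:split} through the block, we use the following claim for each string.

\emph{Claim.} For $l\in\{j-1,j\}$ there is a matrix $J^l$ of norm at most $C$, determined by the initial weights up to layer $l$, with the following property. If $\res\hat Z^l-\res Z^l=Y_1+Y_2$ with the bounds in \eqref{eq:split}, then
\[
|\res\hat X^l-\res X^l-Y_2J^l|\le M\zeta .
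\]

To prove it, let $h$ be a token-wise $C^2$ map. Let $S_u=S+u\Delta$ have rows $S_{u,i}$ and mean row $\bar s_u$. Then $\res h(S+\Delta)-\res h(S)-(\res\Delta)Dh(\bar s_0)$ equals
\begin{equation}\label{eq:taylor}
\int_0^1\Big(\res\big[\Delta_i\big(Dh(S_{u,i})-Dh(\bar s_u)\big)\big]_i+(\res\Delta)\big(Dh(\bar s_u)-Dh(\bar s_0)\big)\Big)\,du .
\end{equation}

First take $h=\psi$ and $S=Z^lW_O^lW_1^l$, with $S+\Delta$ its perturbed value. Then $|\Delta|\le M$ and $\res\Delta=Y_2W_O^lW_1^l+O(M\zeta)$. By Gaussian tail bounds for $W_1^l$, with probability $1-o(1)$ the entries of $\res S$ are at most $M\zeta$ and those of $W_O^lW_1^l$ are at most $M/\sqrt d$. So all entries of $\res\Delta$ and $\res S_u$ are at most $M\zeta$. Since $Dh$ is diagonal and $\psi''$ is bounded, \eqref{eq:taylor} has norm at most $M\zeta|\Delta|\le M\zeta$.

The change in $W_2^l$ acts on a residual of norm at most $M\zeta\sqrt d$, and so contributes $O(M\zeta)$. Finally take $h=\RMS$ and $S'=\psi(S)W_2^l$. Now \eqref{eq:taylor} is at most $C|\Delta|(|\res S'_u|+|\Delta|)/\sqrt d\le M\zeta$. This proves the claim, with
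\[
J^l=W_O^lW_1^l\,D\psi(\bar s_0)\,W_2^l\,D\RMS(\bar s'_0).
\]

The matrix $W^j$ is independent of $J^{j-1}$. So the entries of $J^{j-1}W^j$ are at most $M/\sqrt d$ with probability $1-o(1)$. The claim for $l=j-1$ gives
\[
\res\hat U^j=\res U^j+Y_2J^{j-1}W^j+O(M\zeta),
\]
which proves \eqref{eq:flat}. The first case of Step 3 uses only that the token-wise maps are Lipschitz. In the second case, the claim for $l=L$ with $Y_2=0$ gives the required bound $|\res\hat X^L-\res X^L|\le M\zeta$. This proves part (i).

\emph{Training.} Since $c^L\sqrt\eps$ is much larger than $\eps$, the derivation of \eqref{eq:PL} gives the same statement with $c^L$ in place of $c$. The length bound of \S\ref{app:main} becomes $C^L/\sqrt d$, with $C$ independent of $R$. Choosing $R$ larger than this $C^L$ completes the proof. \qed

\subsection{Other optimizers}\label{app:opt}

\begin{lemma}\label{lem:smooth}
In the setting of Proposition~\ref{prop:ball}, the first and second derivatives of $f$ are at most $d^C$ on $\cB_R$. Consequently, for the squared and logistic losses and a larger exponent $C$, every step of size $\eta\le d^{-C}$ from $\cB_R$ satisfies \eqref{eq:stable}.
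\end{lemma}

\begin{proof}
Use the notation of the proof of Proposition~\ref{prop:ball}. Since $|\hat X^l|\le C\sqrt d$, each layer has first and second derivatives at most $d^C$. For $l\le j+1$ the input Jacobian has norm at most $M$, and $M^{j+1}=d^{o(1)}$.

For $l\ge j+2$ we have $r_{l-1}\le Md^{-3}$. By Lemma~\ref{lem:head}(iv), the input Jacobian is then within $CR/\sqrt d$ of the map $\Delta\mapsto\Pi\Delta W_V^lW_O^l$. Expand a product of these Jacobians around the unperturbed factors. Lemma~\ref{lem:init}(a) bounds it by
\[
C\sqrt L\,\big(1+CR\sqrt{L/d}\big)^L\le C\sqrt L .
\]
Now apply Lemma~\ref{lem:chain}. The last claim follows from Taylor's theorem on $\cB_{2R}$.
\end{proof}

Taylor's theorem also gives the following. If a function is bounded by $\eps$ on a ball of radius $\sqrt\eps$, and its second derivative is at most $A$ there, then
\begin{equation}\label{eq:landau}
\text{its derivative at the centre is at most }(2+A)\sqrt\eps .
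\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Apply Proposition~\ref{prop:ball} and Lemma~\ref{lem:smooth} on $\cB_{2R}$. Write $\cL=F+\frac12|\res(f-y)|^2$, where now $F=\frac12|\Pi(f-y)|^2$. Since $d\le\exp(2^L)$, \eqref{eq:landau} shows that the derivative of $\res f$ is at most $\exp(-c3^L)$ on $\cB_R$. There the batch gradient has the form $g_i+e_i$, with
\[
\E_ig_i=\nabla F,\qquad|g_i|\le d^C\sqrt F\le d^{2C},\qquad|e_i|\le\eps':=\exp(-c3^L).
\]
Here $\E_i$ conditions on the first $i$ steps. Proposition~\ref{prop:ball}(ii) gives $|\nabla F|^2\ge cdF$.

For $\eta\le d^{-C}$ with a large exponent, the step stays in $\cB_{2R}$ and
\[
\E_iF(\theta_i-\eta g_i)\le F(\theta_i)-\tfrac\eta2|\nabla F(\theta_i)|^2 .
\]
The function $\sqrt F$ is $d^C$-Lipschitz. By concavity of the square root,
\[
\E_i\sqrt{F(\theta_{i+1})}\le\sqrt{F(\theta_i)}-c\eta\sqrt d\,|\nabla F(\theta_i)|+\eta d^C\eps' .
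\]
Let $T$ be the first step at which the run leaves $\cB_R$ or its time reaches $1/\sqrt{\eps'}$. Summing up to $T$ gives $\E\sum_{i<T}\eta|\nabla F(\theta_i)|\le C/\sqrt d$, with $C$ independent of $R$.

Since $|g_i|^2\le d^C|\nabla F(\theta_i)|$, the martingale $\sum_{i<T}\eta(g_i-\nabla F(\theta_i))$ has second moment at most $\eta d^C\le1/d$. Also $\sum_{i<T}\eta|e_i|\le1/\sqrt d$. Hence $\E|\theta_T-\theta_0|\le C/\sqrt d$. By Markov's inequality the run has left $\cB_R$ with probability at most $C/R$. Take $R=100C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Apply Theorem~\ref{thm:robust} to each of the $N$ strings and take a union bound. The hypothesis $C\log2\le d\le3^L$ makes $L$ large, and $3^Ld^{-1/4}\ge3^{3L/4}$.

On the Euclidean ball of radius $\rho_0$ around $\theta_0$, each string satisfies
\[
|\res f_s|\le C\sqrt d\,\exp(-c3^Ld^{-1/4}).
\]
Its activations are at most $C^L\sqrt d$, so each layer has derivatives at most $C^L$. Lemma~\ref{lem:chain} bounds the second derivative of $f_s$ by $\exp(CL^2)$.

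The pointer loss is a $\sqrt2$-Lipschitz function of $\res f_s$. By \eqref{eq:landau}, after decreasing $c$, every batch gradient on the ball of radius $\rho_0/2$ has norm at most $\rho_0\eps/2$, and $|\res f_s|\le\eps$ there. While the run is in this ball, each step has length at most $\Lambda\rho_0\eps/2$. It therefore remains there for $1/(\Lambda\eps)$ steps.
\end{proof}

\end{document}
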